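# Momentum with Short-Term Friction: The Best Possible Exponent Is (√5 − 1)/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A momentum method oscillates if its friction is too small and is slow if its friction is too large. Optimizers such as diffGrad try to set the friction from the last few gradients. This paper determines how well that can be done on smooth convex problems. We consider Nesterov's iteration with a momentum coefficient given by any continuous, scale- and rotation-invariant function of the velocity and the last $m$ gradients. The function is not told the condition number $\kappa$. We prove that no such rule attains the accelerated time scale $\kappa^{1/2}$ from all initial states. For every $m\ge1$, the best attainable time scale is $\kappa^{s}$, where $s=(\sqrt5-1)/2\approx0.618$. It is attained, without logarithmic loss, by an explicit rule that uses a single gradient. Without strong convexity, the best rate is $k^{-(1+\sqrt5)/2}$.

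## I. Introduction

Most optimizers in machine learning carry a velocity from one iteration to the next, and the friction on this velocity has to be chosen. Dubey et al. [1] proposed in diffGrad to read a friction coefficient from the short-term behavior of the gradient. Their aim was to prevent overshooting near a minimum without slowing the method elsewhere. Their regret analysis does not measure whether this aim is met. We ask how far it can be met by *any* rule based on short-term gradient behavior.

The natural test is an $L$-smooth, $\mu$-strongly convex function with $\kappa=L/\mu$. Gradient descent reduces the error by a constant factor in $O(\kappa)$ steps. Nesterov's method needs only $O(\sqrt\kappa)$ steps, but its friction depends on $\mu$ [2].

There are three main ways to remove this dependence. The first keeps long-term information, such as restart counters or running curvature estimates [3], [4], [5]. Such information suffices to recover the accelerated rate. The second uses the optimal value. Barré et al. [6] obtain $O(\kappa^{3/4})$ in this way, and Maier et al. [7] obtain a nearly optimal convex rate. The third uses local feedback only. Examples are restart tests [8], [9], closed-loop damping [10] and diffGrad.

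The closest lower bounds concern other settings. Arjevani and Shamir [11] treat methods whose coefficients ignore the observed gradients. Reddi et al. [12] show that short memory can fail when the loss changes between iterations. To our knowledge, for short-term feedback on a fixed function there was neither a general obstruction to acceleration nor a published guarantee with an exponent below one.

The contributions of this paper are as follows:

- We prove that every short-term friction rule, with any finite window, has exponent at least $s=(\sqrt5-1)/2$.
- We give a rule with exponent $s$. It uses one gradient, so gradient differences of any fixed order cannot improve the exponent.
- We show that a rule which is fully accelerated on isotropic planar quadratics needs $\Omega(\kappa^{2/3})$ steps on some other functions, even when started from rest.

Section II gives the preliminaries and Section III the proposed rule. Section IV states the convergence results. Section V constructs the synthetic functions that prove the lower bound, and Section VI concludes. The upper bound is proved in the Appendix.

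## II. Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth, with bounded sublevel sets. Let $x_\star$ be a minimizer and $f_\star=f(x_\star)$. We normalize $L=1$. The class $\mathcal F_\kappa$ consists of those $f$, in any dimension, that are also $1/\kappa$-strongly convex. Nesterov's iteration is

$$y_k=x_{k-1}+\beta_{k-1}v_{k-1},\quad g_k=\nabla f(y_k),\quad x_k=y_k-g_k,\quad v_k=x_k-x_{k-1}.\tag{1}$$

We call $1-\beta_k$ the friction. A *short-term rule with window $m$* sets

$$\beta_k=\Phi(v_k,g_k,\dots,g_{k-m+1})\in[0,1].$$

Here $\Phi$ depends only on the inner products of its arguments, is unchanged when they are all multiplied by one positive number, and is continuous where $v_k\ne0$. It may therefore use gradient differences, angles and secant curvatures. This class isolates the friction principle of [1]. It does not contain diffGrad itself, which acts coordinatewise on Adam's step.

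The initial state $(x_0,v_0,g_0,\dots,g_{1-m})$ is arbitrary, as in the usual stability notion of a linear rate [13]. Put $\Delta_0=f(x_0)-f_\star+|v_0|^2$. A rule *has exponent $p$* if there is a constant $C$ such that

$$f(x_k)-f_\star\le C\Delta_0\exp\big(-k/(C\kappa^p)\big)\tag{2}$$

for all $\kappa\ge1$, all $f\in\mathcal F_\kappa$, all initial states and all $k$.

We use standard facts on Moreau envelopes [14, Chs. 12 and 18]. The 1-smooth convex functions are exactly the envelopes $f(y)=\min_x\{F(x)+\frac12|x-y|^2\}$ of closed proper convex functions $F$. We have $f\le F$, and the two functions have the same minimizers and minimum value. Moreover, $g=\nabla f(y)$ if and only if $g\in\partial F(y-g)$, and then $f(y)=F(y-g)+\frac12|g|^2$. If $F$ is $\nu$-strongly convex, then $f$ is $\nu/(1+\nu)$-strongly convex. Thus (1) is equivalent to

$$v_k=\beta_{k-1}v_{k-1}-g_k,\qquad x_k=x_{k-1}+v_k,\qquad g_k\in\partial F(x_k).\tag{3}$$

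Throughout, $v_k=r_ke_k$ with $r_k\ge0$ and $|e_k|=1$, and $q_k=\beta_kr_k$. So $r_k$ and $q_k$ are the speeds before and after friction. The number $s=(\sqrt5-1)/2$ satisfies

$$s^2=1-s,\qquad 1/s=1+s,\qquad 4/7<s<2/3.$$

## III. Proposed Friction Rule

Fix a small constant $\varepsilon>0$. With $r=|v_k|$ and $q=|v_k+g_k|$, the proposed rule is

$$\beta_k=\left[\,1-(1-\varepsilon)\frac{|r-q|}{r}-\frac\varepsilon4\left(\frac{|g_k|}{r+q}\right)^{2s}\right]_+ ,\tag{4}$$

with $\beta_k=0$ if $r=0$. It is a short-term rule with window one. For $k\ge1$, (3) gives $q=q_{k-1}$.

The first friction term removes most of each gain in speed. Kinetic energy can therefore build up only over a long descent. The second term acts when the path bends, even at constant speed, and so it damps circular motion around a minimum.

The power $2s$ has a heuristic explanation. Suppose that bending by an angle $\varphi$ per step causes friction $\varphi^{2p}$. A circular orbit with $\kappa=\varphi^{-2}$ then lasts $\kappa^p$ steps. However, convexity also lets a descending path bend at this rate for $\varphi^{-2}$ steps, by turning into new dimensions. There the same friction is harmful, and the condition number is $\varphi^{-2-2p}$. The two exponents are $p$ and $1/(1+p)$, and they agree at $p=s$.

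## IV. Convergence Analysis

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, rule (4) has exponent $s$. If $f$ is only convex and $\{f\le f_\star+4\Delta_0\}$ lies within distance $D$ of $x_\star$, then*

$$f(x_k)-f_\star\le C_\varepsilon D^2k^{-1/s}\qquad(k\ge1).$$

The proof is given in the Appendix. The next theorem applies to all rules and is proved in Section V.

**Theorem 2.** *There is an absolute constant $c>0$, and for each $m$ a constant $c_m>0$, with the following property. Let $\Phi$ be a short-term rule with window $m$, and let $\varphi,\psi>0$ satisfy $\varphi^2/c_m\le\psi\le c_m\varphi$. Then at least one of the following holds.*

*(a) There are a function $f=\frac\mu2|x|^2$ on $\mathbb R^2$, with $\varphi^2/2\le\mu\le1$, and an initial state such that $f(x_k)-f_\star\ge c\Delta_0>0$ for all $k\le1/\psi$.*

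*(b) There are $f\in\mathcal F_\kappa$, with $\kappa=1/(\varphi^2\psi)$, and an initial state with $v_0=0$ such that $f(x_k)-f_\star\ge c\Delta_0>0$ for all $k\le 1/(192m\varphi^2)$.*

**Corollary 1.** *For every $m\ge1$, the least exponent of a short-term rule with window $m$ is $(\sqrt5-1)/2$. No such rule improves the convex bound of Theorem 1 to $D^2\cdot o(k^{-1/s})$.*

*Proof.* Take $\psi=\varphi^{2s}$ and let $\varphi\to0$. In (a), $\kappa\le2\varphi^{-2}$ and the error persists for $\varphi^{-2s}$ steps. In (b), $\kappa=\varphi^{-2/s}$ and it persists for $\Omega(\varphi^{-2})$ steps. Both durations are $\Omega(\kappa^s)$, which excludes (2) for $p<s$. In both cases we may take $D^2=8\kappa\Delta_0$, which gives the convex statement. Theorem 1 shows that $s$ is attained. ∎

**Corollary 2.** *Suppose a short-term rule satisfies (2) with $p=1/2$ on all isotropic planar quadratics. Then for every large $\kappa$ there is $f\in\mathcal F_\kappa$ on which, started from rest, it needs $\Omega(\kappa^{2/3})$ steps to bring the error below $c\Delta_0$.*

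*Proof.* Take $\psi=c'\varphi$. For a small enough constant $c'$, (a) contradicts the hypothesis. So (b) holds with $\kappa=1/(c'\varphi^3)$. ∎

## V. Analysis over Synthetic Functions

This section proves Theorem 2. Rotating planar trajectories were used for lower bounds in [15], and the construction of a convex function from finite data follows [16]. The new step is to reproduce the windows of a planar spiral exactly inside a long descent. We take $c_m$ sufficiently small throughout. Note that $\varphi\le c_m^2$.

### A. A planar spiral

Identify $\mathbb R^2$ with $\mathbb C$. For small $\gamma\ge0$ and small $\omega\in\mathbb C$, put

$$\zeta=\frac{1-\gamma}{1+\omega},\qquad \mathcal W(\gamma,\omega)=(1,\omega,\omega\zeta^{-1},\dots,\omega\zeta^{1-m}).$$

Suppose the window at time $k$ is $z\mathcal W$, the friction is $\gamma$, and $g_{k+1}=z\zeta\omega$. By (3), the next window is $z\zeta\mathcal W$. Let $\mathrm{fr}(\gamma,\omega)=1-\Phi(\mathcal W(\gamma,\omega))$.

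Assume first that $\mathrm{fr}(\gamma,\omega)=\gamma$ for some $\gamma\in[0,2\psi]$ with $\omega=-\gamma/2-i\varphi$. Set $v_k=\zeta^k$, $g_k=\omega\zeta^k$ and $x_k=\zeta^k/(1-\zeta^{-1})$. Since $1-\zeta^{-1}=\bar\omega/(1-\gamma)$, we have $g_k=\nu x_k$ with $\nu=|\omega|^2/(1-\gamma)\ge\varphi^2$. This is a run of the rule on $f=\frac\mu2|x|^2$, where $\mu=\nu/(1+\nu)$. Also $|v_0|^2=O(f(x_0))$ and $|\zeta|^2\ge1-5\psi$. Hence (a) holds.

Otherwise, fix $\omega=-\psi-i\varphi$. Friction is nonnegative, so the intermediate value theorem gives $\mathrm{fr}(2\psi,\omega)>2\psi$. Call $\min\{1-\Phi,6m\psi\}$ the *clipped friction*. The same theorem gives $\gamma_*\in[2\psi,6m\psi]$ such that the clipped friction of $\mathcal W=\mathcal W(\gamma_*,\omega)$ equals $\gamma_*$. We fix the corresponding $\zeta$ and prove (b).

### B. A descent that imitates the spiral

Put

$$h=32m\varphi^2,\quad N=\Big\lfloor\frac1{6h}\Big\rfloor,\quad a_k=1-kh,\quad p_k=\frac{a_k}{\psi+\varphi^2/8},\quad V=\frac2\psi .$$

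Then $a_k\ge1/2$ for $k\le3N$. Start from the zero state, with any unit vector $e_0$. We choose the gradients one at a time, and the rule chooses the friction.

If $r_k<p_k$, make a *straight step*: $g_{k+1}=-a_{k+1}e_k$, so that $e_{k+1}=e_k$. If $r_k\ge p_k$, make a *turn*, defined next. At each time when this choice is made, we maintain

$$r_k\le p_k+2.\tag{5}$$

**Planning a turn.** Let $p=r_k$. Take a new unit vector orthogonal to all vectors used so far. Identify the plane spanned by $e_k$ and this vector with $\mathbb C$, so that $v_k=p$. For $|z-p|\le p/10$, consider the gradients

$$g_{k+j}=z\omega\zeta^{j-m},\qquad 1\le j<4m,$$

and run the velocity recursion with the clipped friction. The velocities stay nonzero, so $v_{k+m}$ is continuous in $z$. Also $|v_{k+m}-p|=O_m(\varphi)p$. By Brouwer's theorem we can choose $z$ with $v_{k+m}=z$. The windows at the $3m$ times $k+m,\dots,k+4m-1$ are then multiples of $\mathcal W$, and their clipped friction is $\gamma_*$.

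Let $t_j=v_{k+j}/(z\zeta^{j-m})$. Then $t_j=1$ for $j\ge m$. With the clipped coefficients $\tilde\beta$,

$$t_{j-1}=\frac{1-\gamma_*}{\tilde\beta_{k+j-1}}\Big(1+\frac{t_j-1}{1+\omega}\Big),$$

so $t_j=1+O_m(\psi)$ for all $j$. Hence each planned step $l$ has $g_l/v_l=\omega+O_m(\varphi\psi)$ and $r_l=p(1+O_m(\varphi))$. It turns the velocity counterclockwise by an angle in $[\varphi/2,2\varphi]$. Write

$$g_l=-G_le_l-H_ln_l,\qquad n_l=ie_l.\tag{6}$$

Then $G_l=(\psi+O_m(\varphi\psi))p$, while (5) gives $a_l=(\psi+\varphi^2/8+O_m(\varphi\psi))p$. Since $\psi\le c_m\varphi$,

$$0\le a_l-\varphi^2p/4\le G_l\le a_l,\qquad H_l\ge0.9\varphi p.\tag{7}$$

**Executing the turn.** Follow the plan until the true friction first exceeds $6m\psi$, or until time $k+4m-1$. Up to that time the true and planned runs agree. Then make one *closing step* $l$. Rotate $e_{l-1}$ by $\varphi$ to obtain $e_l$, and use (6) with

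$$G_l=a_l,\qquad H_l=\beta_{l-1}r_{l-1}\sin\varphi .$$

By (3), $v_l=(\beta_{l-1}r_{l-1}\cos\varphi+a_l)e_l$, as required.

Every step of the turn satisfies $r_l\le\beta_{l-1}r_{l-1}+a_l$. Therefore

$$(r_l-p_l)-(r_{l-1}-p_{l-1})\le1.2\psi p-0.9(1-\beta_{l-1})p.$$

There are at most $4m$ steps, and in either stopping case the frictions sum to at least $6m\psi$. So $r-p$ does not increase over a turn. A straight step also preserves (5), because $a_{k+1}\le1$ and $p_k-p_{k+1}\le1$. All speeds are at most $V$, and $|g_l|=O(\varphi V)$.

Stop at the first time $N'\ge N$ at which no turn is in progress, so that $N'\le2N$. Append $N$ auxiliary points with $v_l=Ve_{N'}$ and $g_l=-a_le_{N'}$. These points only help to define the function. For the same purpose, attach the vector $g_0=-e_0$ to $x_0$.

### C. The data come from a strongly convex function

We claim that

$$-g_k\cdot e_i\le a_k\quad(i\le k),\qquad\quad -g_k\cdot e_i\ge a_k-(i-k)h/4\quad(i>k).\tag{8}$$

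Each turn moves toward a new orthogonal direction through a total angle less than $\pi/2$. Hence $n_k\cdot e_i\le0$ for $i\le k$. The first inequality now follows from (6) and (7), with $G_k=a_k$ and $H_k=0$ outside turns.

For the second, let $j$ be the smaller of $i$ and the last index of the turn containing $k$. Outside turns, let $j=k$. If $j=k$, then $-g_k\cdot e_j=a_k$. Otherwise the angle $\Theta$ from $e_k$ to $e_j$ lies in $[\varphi/2,8m\varphi]$, and (7) gives

$$-g_k\cdot e_j=G_k\cos\Theta+H_k\sin\Theta\ge a_k-\tfrac14\varphi^2p-\tfrac12\Theta^2+0.8\varphi p\Theta\ge a_k .$$

Later turns use new directions, so $g_k\cdot e_i=(g_k\cdot e_j)(e_j\cdot e_i)$. The last factor is a product of cosines. A turn, or part of one, with $b\le4m$ steps contributes at least $\cos(2b\varphi)\ge1-8m\varphi^2b$. Thus $e_j\cdot e_i\ge1-(i-j)h/4$, which proves (8).

Define $F_0=0$ and $F_i=F_{i-1}-(a_i+h/2)r_i$. By (8), the quantity $F_j-F_k-g_k\cdot(x_j-x_k)$ is at least

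$$\frac h4\sum_{i=k+1}^j(i-k)r_i\quad\text{if } j>k,\qquad\quad \frac h2\sum_{i=j+1}^k(k-i+1)r_i\quad\text{if } j<k.$$

Since $r_i\le V$, both are at least $\frac\nu2|x_j-x_k|^2$, where $\nu=h/(4V)=4m\varphi^2\psi$. Therefore

$$F(x)=\max_k\Big\{F_k+g_k\cdot(x-x_k)+\frac\nu2|x-x_k|^2\Big\}$$

is $\nu$-strongly convex, with $F(x_k)=F_k$ and $g_k\in\partial F(x_k)$. Its envelope $f$ lies in $\mathcal F_\kappa$ for $\kappa=1/(\varphi^2\psi)$. By (3), the points $x_1,\dots,x_{N'}$ are the iterates of the rule on $f$.

The auxiliary points give $F_{N'}-f_\star\ge NV/2$, while $F_0-F_{N'}\le2NV$. So $\Delta_0\le5(F_{N'}-f_\star)$. For $k\le N$, convexity gives $f(x_k)\ge F_k-\frac12|g_k|^2$. Also $|g_k|^2/(NV)=O(m\varphi^4/\psi)$ is small. Hence $f(x_k)-f_\star\ge\Delta_0/10$, which proves (b). ∎

## VI. Conclusion

Friction computed from short-term gradient behavior does accelerate gradient descent, from $\kappa$ to $\kappa^{0.618\ldots}$. It cannot reach $\kappa^{1/2}$, however long the fixed window is. The lower bound allows a nonzero initial velocity, and it does not cover discontinuous rules, coordinatewise rules or adaptive step sizes. The constants in the upper bound are not optimized, and no claim is made about stochastic training.

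## References

[1] S. R. Dubey, S. Chakraborty, S. K. Roy, S. Mukherjee, S. K. Singh and B. B. Chaudhuri, "diffGrad: An optimization method for convolutional neural networks," arXiv:1909.11015, 2019.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] Y. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, 2013.

[4] J. V. Cavalcanti, L. Lessard and A. C. Wilson, "Adaptive acceleration without strong convexity priors or restarts," preprint, 2025.

[5] I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov, "Universal restart-free proximal acceleration with upper and lower curvature adaptation," arXiv:2611.41731, 2026.

[6] M. Barré, A. Taylor and A. d'Aspremont, "Complexity guarantees for Polyak steps with momentum," *COLT*, 2020.

[7] S. Maier, C. Castera and P. Ochs, "Near-optimal closed-loop method via Lyapunov damping for convex optimization," preprint, 2023.

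[8] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, 2015.

[9] W. Su, S. Boyd and E. Candès, "A differential equation for modeling Nesterov's accelerated gradient method," *JMLR*, 2016.

[10] H. Attouch, R. I. Boţ and E. R. Csetnek, "Fast optimization via inertial dynamics with closed-loop damping," *J. Eur. Math. Soc.*, 2023.

[11] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," *ICML*, 2016.

[12] S. J. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

[13] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[15] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," preprint, 2023.

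[16] A. Taylor, J. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

## Appendix: Proof of Theorem 1

The idea is that friction which stops the method from gaining speed must be paid for by a decrease in a secant slope of $F$. The relevant secant depends on the current speed, so the proof uses an induction over scales.

Put $\eta=\varepsilon^{1/3}$ and take it sufficiently small. The letters $C,c$ denote absolute constants, whereas $\lesssim$ hides constants depending on $\varepsilon$. Define

$$F_k=F(x_k),\qquad E_k=F_k+\tfrac12q_k^2,\qquad d_k=E_{k-1}-E_k,$$

$$M_k=\max\{r_k,q_{k-1}\},\qquad K_k=\max\{r_k,\,q_{k-1}/\eta,\,q_k/\eta\}^2 .$$

Thus $M_k^2\le K_k\le M_k^2/\eta^2$. When a single step $k\ge2$ is considered, we drop the index $k$ and write

$$q=q_{k-1},\quad q_+=q_k,\quad e'=e_{k-1},\quad \delta=r-q,\quad Y=e-e'.$$

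Then $g=qe'-re$ and $|g|^2=\delta^2+rq|Y|^2$.

### A. Energy

**Lemma 1.** *For $k\ge2$:*

*(a) $d\ge c\,(|g|^2+M|\delta|+\varepsilon M^{2-2s}|g|^{2s})$ and $M^2-q_+^2+|q^2-q_+^2|\le Cd$.*

*(b) $q_+\le\min\{r,\,q+\varepsilon\max(\delta,0)\}$. If $q<M/2$, then $q_+-q\ge\varepsilon M/4$.*

*(c) $K_k-K_{k-1}\le C\eta d$.*

*Proof.* Convexity gives $F_{k-1}-F_k\ge-g\cdot v$, so $2d\ge|g|^2+r^2-q_+^2$. If $r<M/2$, then $|g|\ge M/2$ and the first bound in (a) follows. Otherwise $|\delta|\le r$, the bracket in (4) is nonnegative, and we use $r^2-q_+^2\ge r^2(1-\beta_k)$. The second bound follows from $|r^2-q^2|\le2M|\delta|$.

Part (b) follows from (4). In particular, if $q<M/2$, then $q_+-q\ge\varepsilon\delta-\varepsilon r/4\ge\varepsilon r/4$.

For (c), there is nothing to prove if $K_k=q^2/\eta^2$. If $K_k=q_+^2/\eta^2$, the increase is at most $2\varepsilon M|\delta|/\eta^2\le C\eta d$. Finally, let $K_k=r^2$. Then $q\le\eta r$, so $d\ge cr^2$. Monotonicity of $\partial F$ gives $(g_k-g_{k-1})\cdot v_k\ge0$, and hence

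$$r\le q+|g_{k-1}|\le q_{k-1}+r_{k-1}+q_{k-2}\le(1+2\eta)\sqrt{K_{k-1}}.$$

The increase is therefore at most $4\eta r^2$. ∎

### B. A monotone slope

Put $U_k=E_k-200K_k$. For a level $\ell\le U_k$, define

$$N_k(u)=F_k-F(u)+q_k^2\Big(1-e_k\cdot\frac{u-x_k}{|u-x_k|}\Big),$$

$$Q_k(\ell)=\sup_{F(u)\le\ell}\frac{N_k(u)}{|u-x_k|},\qquad R_k(\ell)=\min\{1,Q_k(\ell)^{-s}\}.$$

We set $R_k(\ell)=1$ if the sublevel set is empty. We do the same if $M_k=0$, in which case the method rests at a minimizer.

Lowering $\ell$ can only increase $R_k(\ell)$. By convexity, the quotient is nonincreasing along each ray from $x_k$. Sublevel sets are compact, so the supremum is attained at a point with $F(u)=\ell$.

For unit vectors $n_1,n_2$ and numbers $a>0$, $b\ge0$, we will use

$$|an_1+bn_2|\le a+b-\frac{ab}{a+b}(1-n_1\cdot n_2).\tag{9}$$

Given $u$ with $F(u)\le U_k$, write $u-x_k=\rho n$ with $|n|=1$, and put

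$$S=\frac{F_k-F(u)}\rho,\quad A=-g\cdot n,\quad X=e-n,\quad \Gamma=|g+\delta n|,\quad W=\Gamma^2+rA|X|^2.$$

We have $S\le A\le2M$ and $S\rho\ge199M^2$. In particular $\rho>r$ and $W\le17M^2\le N_k(u)$.

**Lemma 2.** *If $M>0$, then $\delta^2|X|^2\le4W$, $q^2|Y|^2\le10W$, and*

$$\frac{N_{k-1}(u)}{|u-x_{k-1}|}\ge\frac{N_k(u)}{\rho}\Big(1+\frac{W}{16N_k(u)}\Big).\tag{10}$$

*Consequently $R_k(\ell)\ge R_{k-1}(\ell)$ whenever $\ell\le\min\{U_{k-1},U_k\}$.*

*Proof.* Note that $\Gamma=|\delta X+qY|\ge|\delta-A|$. If $\delta<0$, then $|\delta|\le\Gamma$. If $\delta\ge0$, then $\delta^2\le\delta A+\delta\Gamma$, so $\delta^2\le2rA+\Gamma^2$. Since $|X|\le2$, the first two bounds follow.

Write $u-x_{k-1}=\rho n+re=\rho'n'$ with $|n'|=1$, and let $Q=N_k(u)/\rho$. Expanding $\Gamma^2$ gives the identity

$$-g\cdot v+q^2(1-e'\cdot n)=rA+\tfrac12\Gamma^2+\tfrac12rq|X|^2 .$$

By (9), $\rho'-\rho\le r-r|X|^2/4$. We also have $F_{k-1}-F_k\ge-g\cdot v$ and $Q=S+q_+^2|X|^2/(2\rho)$. Together these give

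$$
\begin{aligned}
N_{k-1}(u)-Q\rho'\ \ge\ &\Big[\tfrac12\Gamma^2+r(A-S)+\tfrac14rS|X|^2\Big]+\tfrac12(rq-q_+^2)|X|^2\\
&-\frac{q_+^2r|X|^2}{2\rho}-q^2e'\cdot(n'-n).
\end{aligned}
$$

The bracket is at least $W/4$. Lemma 1(b) gives $q_+^2\le rq+\varepsilon^2\delta^2$, so the second term is at least $-2\varepsilon^2W$. Since $1/\rho\le S/(199M^2)$, the third term is at least $-W/199$.

For the last term, $|n'-n|\le2r|X|/\rho$ and $n\cdot(n'-n)\le0$. Using $rS\le2M^2$, we get

$$q^2e'\cdot(n'-n)\le\frac{2q^2rS}{199M^2}\big(|X|^2+|X||Y|\big)\le\frac{11W}{199}.$$

Thus $N_{k-1}(u)-Q\rho'\ge W/8$. As $\rho'\le2\rho$, (10) follows. ∎

In the next three lemmas, all times are at least some $a_0\ge2$. We assume that there is a level $\ell_*>f_\star$ such that

$$E_{a_0}-\ell_*\le\ell_*-f_\star,\qquad F_k-f_\star\ge|x_k-x_\star|\ \text{ whenever }F_k\ge\ell_*.\tag{11}$$

If $\ell_*\le\ell\le U_k$, it follows that $Q_k(\ell)\ge1$, $|g_k|\ge1$ and $M_k\ge1/2$.

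**Lemma 3.** *If $200K_k\le h\le\sigma$ and $E_k-2\sigma\ge\ell_*$, then*

$$R_k(E_k-\sigma)-R_k(E_k-h)\le C\frac\sigma h\big[R_k(E_k-2\sigma)-R_k(E_k-\sigma)\big].$$

*Proof.* Translate $x_k$ to the origin. Let $b_0=h-q_k^2/2$, $b_1=\sigma-q_k^2/2$ and $b_2=2b_1$. Put $H_i=Q_k(F_k-b_i)$ and $\theta=H_1/H_2-1$. For $i=0,2$, take a maximizer $u_i=\rho_in_i$ with $F(u_i)=F_k-b_i$. Let $\alpha_i=q_k^2(1-e_k\cdot n_i)$, so that $H_i\rho_i=b_i+\alpha_i$.

The points $u_2/2$ and $(u_0+u_2)/2$ are both admissible for $H_1$. The first gives

$$2b_1+2\alpha_2\le H_1\rho_2\le2b_1+\alpha_2+4\theta b_1 .$$

So $\alpha_2\le4\theta b_1$ and $H_1\rho_2\le2b_1+8\theta b_1$. The second point and (9) then give

$$b_0-H_1\rho_0+\frac{H_1\rho_0\rho_2}{\rho_0+\rho_2}(1-n_0\cdot n_2)\le8\theta b_1 .$$

If $H_1\rho_0\le b_0/2$, then $16\theta b_1/b_0\ge1$. Otherwise the coefficient of $1-n_0\cdot n_2$ is at least $b_0/4\ge2q_k^2$. Since $\alpha_0\le2\alpha_2+2q_k^2(1-n_0\cdot n_2)$, we obtain $b_0+\alpha_0-H_1\rho_0\le16\theta b_1$. In both cases,

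$$1-H_1/H_0\le16\theta b_1/b_0.$$

The left side of the lemma is therefore at most $H_1^{-s}\min\{1,32\theta\sigma/h\}$. The bracket on the right is at least $H_2^{-s}-H_1^{-s}\ge cH_1^{-s}\min\{1,\theta\}$. ∎

### C. One step

**Lemma 4.** *Let $\ell_*\le\ell\le\min\{U_{k-1},U_k\}$ and $K_k\ge\eta^8(E_k-\ell)$. Let $\pi\ge R_k(\ell)-R_{k-1}(\ell)$ and $z=d^s\pi^{1-s}$. Then $q-q_+\lesssim z$, and either $q_+-q\ge\varepsilon/32$ or $z\gtrsim1$.*

*Proof.* Apply Lemma 2 to a maximizer $u$ with $F(u)=\ell$. Here $N_k(u)\lesssim M^2$ and $1\le Q_k(\ell)\le2S$. Put $\chi=W/M^2$ and $t=M/S\ge1/2$. By (10),

$$\chi S^{-s}\lesssim\pi .\tag{12}$$

We first show that

$$q_+-q\ge\varepsilon S/8-C_\varepsilon\chi Mt^s.\tag{13}$$

If $q<M/2$, this follows from Lemma 1(b). If $r<M/2$, then $\Gamma\ge|\delta|\ge M/2$, so $\chi\ge1/4$ and (13) is immediate.

Suppose then that $r,q\ge M/2$. We have $|Y|^2\le40\chi$ and $|X|^2\le2\chi t$. Also

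$$S\le A=\delta\,(1-\tfrac12|X|^2)+q\,(\tfrac12|Y|^2-X\cdot Y).\tag{14}$$

Using $|\delta||X|\le2\sqrt W$, we obtain $S-\delta\le C\chi M\sqrt t\le C\chi Mt^s$. Next, $r(|g|/(r+q))^{2s}\le|\delta|+M|Y|^{2s}$, so (4) gives

$$q_+-q\ge\tfrac34\varepsilon S-2\max(S-\delta,0)-CM\chi^s .$$

By Young's inequality, $CM\chi^s=CSt\chi^s\le\varepsilon S/2+C_\varepsilon S\chi t^{1/s}$. Since $St^{1/s}=Mt^s$, this proves (13).

By (12), $\chi Mt^s\lesssim M^{1/s}\pi$. Hence $q-q_+\lesssim M^{1/s}\pi$. Lemma 1(a) also gives $q-q_+\le M-q_+\le Cd/M$. The first claim follows because

$$(d/M)^s(M^{1/s}\pi)^{1-s}=z.\tag{15}$$

Now suppose $q_+-q<\varepsilon/32$. Since $S\ge1/2$, (13) gives $M^{1/s}\pi\gtrsim1$. By (15), it remains to treat the case in which $d/M$ is below a small constant depending on $\varepsilon$.

In that case Lemma 1 and $M\ge1/2$ force $r,q\ge M/2$. Lemma 1(a) then gives $|\delta|+M|Y|^2\lesssim d/M$, so this sum is at most $1/4\le S/2$. By (14), $S\le2M|X||Y|$. Lemma 1(a) also gives $|Y|^{2s}\lesssim d/M^2$. Therefore

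$$1\lesssim\chi S^{-3}M^{3-2/s}d^{1/s}\lesssim\pi d^{1/s}=z^{1/(1-s)},$$

where we used $3-2/s<0$ and $S,M\ge1/2$. ∎

### D. Induction over scales

Let $\tau(a,\sigma)$ be the first $k>a$ with $E_k<E_a-\sigma$. Call $(a,\sigma)$ *valid* if $K_a\le\eta^8\sigma$ and $E_a-2\sigma\ge\ell_*$.

For a valid pair, put $b=\tau(a,2\sigma)$. Lemma 1(c) gives $K_k\le C\eta\sigma$ for $a\le k<b$. The time $b$ is finite. Otherwise $g_k\to0$ and $F_k\to f_\star$, so $\ell_*-f_\star\le C\eta\sigma$, contrary to (11). Define

$$\ell_k=\min_{a\le i\le k}U_i,\qquad P_k=R_k(\ell_k),\qquad B(a,\sigma)=P_b-R_a(E_a-\sigma).$$

By Lemma 2, $P_k$ is nondecreasing and $P_k\ge R_a(\ell_k)$. In particular $P_b\ge R_a(E_a-2\sigma)$, and $0\le B\le1$.

**Lemma 5.** *There are $\Lambda,\Lambda'$, depending only on $\varepsilon$, such that every valid pair satisfies*

$$\tau(a,\sigma)-a\le\Lambda\,\sigma^sB(a,\sigma)^{1-s}+\Lambda'\sqrt\sigma .$$

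*Proof.* Valid pairs have $\sigma\ge K_a\ge1/4$. We may therefore argue by induction, assuming the claim for all valid pairs of scale at most $\sigma/2$. Write

$$\tau=\tau(a,\sigma),\quad B=B(a,\sigma),\quad Z=\sigma^sB^{1-s},\quad \xi_k=E_a-E_k,\quad h_k=E_a-\ell_k.$$

*Step 1: pieces.* For $a\le k<\tau$, the sequence $h_k$ is nondecreasing, and $\xi_k+200K_k\le h_k\le2\sigma$. Split these indices into the intervals

$$J_j=\{k:\ 2^{-j}\sigma<h_k\le2^{1-j}\sigma\},\qquad j\ge0,$$

which we call pieces. Since $P_k\ge R_a(E_a-h_k)$, Lemma 3 at time $a$ gives

$$P_b-P_k\le C2^jB\qquad(k\in J_j).\tag{16}$$

Call an index *inner* if it is not the first of its piece. Put $z_k=d_k^s(P_k-P_{k-1})^{1-s}$. Hölder's inequality on each piece gives

$$\sum_{k\text{ inner}}z_k\le C\sum_j(2^{-j}\sigma)^s(2^jB)^{1-s}\le CZ.\tag{17}$$

*Step 2: slow intervals.* Call $k$ *slow* if $K_k<\eta^8(E_k-\ell_k)$. Lemma 4 applies with $z=z_k$ to every inner index that is not slow.

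Let $a_1$ be the first slow index in $[a,\tau)$, if there is one. Given $a_i$, put $\sigma_i=E_{a_i}-\ell_{a_i}$, and let $a_{i+1}$ be the first slow index in $[\tau(a_i,\sigma_i),\tau)$, if any. The intervals $[a_i,\tau(a_i,\sigma_i))$ cover all slow indices. The real intervals $[\xi_{a_i},h_{a_i}]$ have lengths $\sigma_i$ and are disjoint.

Let $p_i\in[a,a_i]$ be the first index with $U_{p_i}=\ell_{a_i}$. Then $p_i$ is not slow, and $p_i>a_{i-1}$ for $i\ge2$. Moreover,

$$\sigma_i\le200K_{p_i},\qquad K_k\le200\eta^8K_{p_i}\ \text{ for every slow }k\in[p_i,a_i].\tag{18}$$

So $K$ loses at least half of $K_{p_i}$ on $[p_i,a_i]$. By Lemma 1(c), the total decrease of $K$ before time $\tau$ is at most $K_a+C\eta\sigma$. Hence

$$\sum_i\sigma_i\le C\eta\sigma\le\sigma/2 .$$

Each pair $(a_i,\sigma_i)$ is therefore valid, and the induction hypothesis applies to it. Let $A_j$ be the sum of the $\sigma_i$ with $a_i\in J_j$. By disjointness,

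$$A_j\le\min\{2^{1-j}\sigma,\,C\eta\sigma\}\le C\eta^{1/4}2^{-3j/4}\sigma .\tag{19}$$

*Step 3: the main terms.* Put $B_i=B(a_i,\sigma_i)$ and $b_i=\tau(a_i,2\sigma_i)\le b$. The running minimum of $U$ from $a_i$ is at least the one from $a$, so $B_i\le P_{b_i}-P_{a_i}$.

Fix a nonempty piece $J_j$. Let $\nu$ be the measure with mass $P_k-P_{k-1}$ at the point $\xi_{k-1}$, for $\min J_j<k\le b$. By (16), its total mass $|\nu|$ is at most $C2^jB$. For $a_i\in J_j$ we have $B_i\le\nu(I_i)$, where $I_i=[\xi_{a_i},\xi_{a_i}+2\sigma_i]$.

We follow the usual proof of Kolmogorov's inequality. For $u>0$, consider the intervals $I_i$ with $\nu(I_i)>u\sigma_i$. Their union is covered by a subfamily of overlap at most two, so it has length at most $4|\nu|/u$. Their left halves are disjoint, so their $\sigma_i$ sum to at most $4|\nu|/u$. Thus

$$\sum_{a_i\in J_j}\sigma_i^sB_i^{1-s}\le\int_0^\infty(1-s)u^{-s}\min\{A_j,4|\nu|/u\}\,du\le CA_j^s|\nu|^{1-s}.$$

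Since $3s/4>1-s$, summing over $j$ with (19) gives

$$\sum_i\sigma_i^sB_i^{1-s}\le C\eta^{s/4}Z\le Z/2.\tag{20}$$

*Step 4: the square-root terms.* By (19), the first $a_i$ of each piece together contribute at most $C\eta^{1/8}\sqrt\sigma\le\sqrt\sigma/2$ to $\sum_i\sqrt{\sigma_i}$.

For any other $i$, all indices in $[p_i,a_i]$ are inner. Let $k'$ be the first slow index after $p_i$. Lemma 1(b) and (18) give

$$\max\{q_{p_i-1},q_{p_i}\}\ge\tfrac14\eta^4\sqrt{K_{p_i}},\qquad q_{k'-1}\le\eta\sqrt{K_{k'}}\le\tfrac18\eta^4\sqrt{K_{p_i}} .$$

By Lemma 4, this loss of speed implies $\sqrt{\sigma_i}\lesssim\sum_{p_i\le k<k'}z_k$. These index ranges are disjoint, so (17) gives

$$\sum_i\sqrt{\sigma_i}\le\tfrac12\sqrt\sigma+C_\varepsilon Z.\tag{21}$$

*Step 5: the remaining indices.* Consider the indices in $[a,\tau)$ that are not covered by the intervals $[a_i,\tau(a_i,\sigma_i))$. Since $h_k\ge50$, there are at most $C\sqrt\sigma$ nonempty pieces, and hence at most that many indices that are not inner. Each uncovered inner index satisfies, by Lemma 4,

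$$1\lesssim q_k-q_{k-1}+C_\varepsilon z_k.$$

Sum this over a maximal run of such indices. The differences telescope to at most the value of $q$ at the end of the run. The run ends either at some $a_i-1$, where $q\le\sqrt{\sigma_i}$, or at the end of a piece $J_j$, where $q\le\sqrt{2^{1-j}\sigma}$. By (17) and (21), at most $C_\varepsilon(Z+\sqrt\sigma)$ indices are uncovered.

Combining this with the induction hypothesis, (20) and (21), we obtain

$$\tau-a\le C_\varepsilon(Z+\sqrt\sigma)+\tfrac12\Lambda Z+\Lambda'\big(\tfrac12\sqrt\sigma+C_\varepsilon Z\big).$$

The choice $\Lambda'=2C_\varepsilon$ and $\Lambda=2C_\varepsilon(1+\Lambda')$ closes the induction. All smallness conditions on $\eta$ involved only absolute constants. ∎

### E. Completion of the proof

Fix $a\ge2$ with $\Delta=E_{a-1}-f_\star>0$. Suppose that $\{f\le f_\star+\Delta\}$ lies within distance $D$ of $x_\star$. This set contains all later iterates, and smoothness gives $D^2\ge2\Delta$. We claim that

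$$E_k-f_\star\le(1-c_\varepsilon)\Delta\quad\text{for some }k\text{ with }k-a+1\lesssim(D^2/\Delta)^s.\tag{22}$$

We may assume that $d_a/\Delta$ is below any prescribed constant depending on $\varepsilon$, since otherwise $k=a$ works. Put $\sigma=\Delta/8$.

*Case 1: $K_a\le\eta^8\sigma$.* The method and the ratio $D^2/\Delta$ are unchanged when lengths are multiplied by $\lambda$ and function values by $\lambda^2$. So assume $\Delta=2D$. Then (11) holds with $a_0=a$ and $\ell_*=E_a-2\sigma\ge f_\star+\Delta/2$. Also $\sigma=D^2/(2\Delta)\ge1$. Lemma 5, with $B\le1$, gives (22).

*Case 2: $K_a>\eta^8\sigma$.* Then $M_a^2\gtrsim\Delta$, so $q_a^2\gtrsim\Delta$ by Lemma 1(a). The same lemma shows that $q_k\ge q_a/2$ until the energy has dropped by $cq_a^2$.

Before that time, consider a block of $n=\lceil9D/q_a\rceil$ steps. In it, $|e_k-e_{k-1}|\le4|g_k|/q_a$. If $\sum|g_k|\le q_a/8$ over the block, all directions stay within $1/2$ of the initial one. The displacement is then at least $nq_a/4>2D$, which is impossible. So $\sum|g_k|>q_a/8$.

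By Lemma 1(a) and Jensen's inequality, each block dissipates energy $\gtrsim q_a^2n^{1-2s}$. The drop $cq_a^2$ therefore takes $\lesssim n^{2s}\lesssim(D^2/\Delta)^s$ steps. This proves (22).

Finally, smoothness gives

$$E_1-f_\star\le2(f(y_1)-f_\star)+|v_0|^2\le4\Delta_0,$$

and $f(x_k)\le E_k$ for all $k\ge1$. If $f\in\mathcal F_\kappa$, we may take $D^2=2\kappa\Delta$ in (22), and iterating gives (2) with $p=s$. If $f$ is only convex, keep $D$ fixed. The successive gaps decrease geometrically, so a gap of at most $\Delta$ is reached within $\lesssim(D^2/\Delta)^s$ steps. This is the second assertion of Theorem 1. ∎
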